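# One Shift for All Rewards: From Low-Rank Policies to Low-Dimensional Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot reinforcement learning relies on the belief that the optimal value functions of all rewards share a short description. Recent work explains why the successor measure of one fixed policy is approximately low-rank after a temporal shift. That explanation does not cover control, where the policy and its low-rank subspace change with the reward. We prove that low rank for each policy separately implies low dimension for control. Suppose the $k$-step transition matrix of every policy is within constant error of rank $\kappa$. After a shift of $O(k\kappa\log(1/\varepsilon))$ steps, the optimal value function of any reward is then determined, to within $\varepsilon$ at every state, by $O(\kappa\log^2(2\kappa)\log(1/\varepsilon))$ bits. Neither bound depends on the number of states or actions. The number of bits is optimal up to $\log^2(2\kappa)$, and the shift is optimal up to a constant. Control thus needs a shift $\kappa$ times longer than evaluation, and the obstruction comes from error-correcting codes. When the policies mix with respect to a common measure and the horizon is long, we deduce that planning in the empirical model solves all rewards at the minimax sample cost of a single reward, up to logarithms and lower-order terms.

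## 1 Introduction

A zero-shot agent learns about its environment without rewards and is then asked to optimize a reward it has never seen. Forward-Backward models [1] and related methods summarize each reward by a short vector, from which they predict its optimal value function. This can only work if the set of optimal value functions is much smaller than the set of rewards.

Dubail, Stojanovic and Proutiere [2] identified a source of such structure. If a Markov chain mixes locally, its successor measure becomes approximately low-rank once the first few transitions are discarded. Their analysis concerns a fixed policy, and the first open problem they list is policy optimization. The difficulty is that there are exponentially many policies, each with its own singular vectors and invariant measure, and each reward selects a different one. This leads to our question:

*If every policy is low-rank on its own, do the optimal values of all rewards have a common low-dimensional description, and after how long a shift?*

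The answer is yes, but not on the time scale on which the policies become low-rank. Our contributions are the following.

(a) We prove that if each policy has approximate rank $\kappa$ after $k$ steps, the shifted optimal values of all rewards have metric entropy nearly linear in $\kappa$ (Theorem 1). No relation between different policies is assumed. With polynomial losses, it suffices to assume low rank for the shifted successor measures of stationary policies (Corollary 1).

(b) We identify the mechanism. Over any horizon much longer than $k\kappa$, there is a random stretch of time during which a single reward-independent policy is nearly optimal, in expectation, for every reward (Theorem 2).

(c) We show that a shift of order $k\kappa\log(1/\varepsilon)$ is necessary. Below it, the entropy can be linear in the number of states (Theorem 3). For a fixed policy, order $k\log(1/\varepsilon)$ suffices.

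(d) Under a common reference measure, we show that $\tilde O(SAH/\varepsilon^2)$ transitions, plus lower-order terms, give $\varepsilon$-optimal policies for all rewards simultaneously (Theorem 4). Here $S$ and $A$ count states and actions, $H$ is the horizon, and values lie in $[0,1]$. One reward already requires this many transitions. With too short a shift, all rewards can require nearly $S^2A$ (Proposition 3).

## 2 Related Work

**Low-rank representations.** Linear and low-rank MDPs [3, 4] postulate one factorization of the transition kernel that serves all policies. We assume no common factorization, and Proposition 2 shows that no small one need exist. The closest work is [2], from which we take the shift and its link with local mixing. Azad et al. [5] use action repetition to speed up spectral decay in Forward-Backward models. Their bounds treat one policy at a time and leave the cost of a shared representation as an error term. Zheng, Jayanth and Eysenbach [6] show that exact Forward-Backward representations need dimension at least $SA$.

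**Sample complexity bounds.** For one reward, planning in the empirical model is minimax optimal [7, 8]. Handling all rewards costs an additional factor $S$ in general [9]. Wang [10] obtains a guarantee for all rewards by covering the full cube of value functions, which incurs that factor. Chen and Zhang [11] ask whether shared structure among rewards can improve such bounds. Our learning result uses a multi-step, $L^2$ form of the pushforward conditions of [12, 13]. Its variance calculation follows [7].

**Mixing and turnpikes.** Our hypothesis is a quantitative Doeblin condition, which for a single chain implies quasi-compactness [14]. For Bellman operators, Akian and Gaubert [15] describe the fixed points and periodic orbits, and hence the behavior as the horizon tends to infinity. Classical turnpike theorems [16] show that the early decisions of a long problem with given running rewards are optimal for its infinite-horizon version. The horizons needed in these results depend on the slowest transitions of the MDP. Ours do not.

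**Codes.** Our lower bound runs a variant of the sum-check protocol [17] as a game against nature [18], with the agent as prover. It was suggested by an analogy between local mixing and the smoothness of locally decodable codes [19]. Briët, Dvir and Gopi [20] relate such codes to failures of uniform convergence.

## 3 Preliminaries

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\|\cdot\|$ is the supremum norm. Inequalities and maxima of functions are pointwise.

### 3.1 MDPs and shifted optimal values

Consider a finite MDP with state space $\mathcal S$ of size $S$, at most $A$ actions per state, and transition probabilities $P(s,a,y)$. For a reward $R(s,a)\in[0,1]$, a discount $\gamma\in[0,1)$ and a shift $m\ge0$, let

$$V^{R,\pi}_m(s)=(1-\gamma)\,\mathbb E^\pi_s\sum_{t\ge0}\gamma^tR(s_{m+t},a_{m+t}),\qquad V^R_m=\sup_\pi V_m^{R,\pi}.$$

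The supremum is over all policies. For stationary $\pi$, this is the normalized value computed by the $m$-shifted successor measure of [2]. We write $H=m+(1-\gamma)^{-1}$.

Let $Tf(s)=\max_a Pf(s,a)$, where $Pf(s,a)=\sum_yP(s,a,y)f(y)$. Then $V_m^R=T^mV_0^R$. So for every $R$ and $\gamma$,

$$V^R_m\in\mathcal V_m:=\{T^mf:f\in[0,1]^{\mathcal S}\},$$

and every element of $\mathcal V_m$ arises this way with $\gamma=0$. The metric entropy $\operatorname{Ent}(\mathcal F,\varepsilon)$ is the logarithm of the least number of $\|\cdot\|$-balls of radius $\varepsilon$ that cover $\mathcal F$.

A decision rule $\sigma$ picks one action per state and has transition matrix $P_\sigma(s,y)=P(s,\sigma(s),y)$. A *$j$-step kernel* is a product $P_{\sigma_0}\cdots P_{\sigma_{j-1}}$. We use the following standard facts. The operator $T$ is monotone, convex and positively homogeneous. It commutes with adding constants and satisfies $|Tf-Tf'|\le T|f-f'|$. Every policy has $\mathbb E^\pi_sf(s_j)\le T^jf(s)$, and one $j$-step kernel attains equality at all states.

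### 3.2 Local mixing

**Definition 1 (Domination).** A stochastic matrix $K$ is *$(\kappa,\eta)$-dominated* if some measure $w\ge0$ of total mass at most $\kappa$ satisfies $\sum_y(K(s,y)-w(y))_+\le\eta$ for all $s$. Equivalently,

$$K(s,U)\le\eta+w(U)\qquad\text{for all }s\in\mathcal S,\ U\subseteq\mathcal S.\tag{1}$$

**Definition 2 (Local mixing).** Let $k,\kappa\ge1$. An MDP is *$(k,\kappa)$-locally mixing* if every $k$-step kernel is $(\kappa,1/2)$-dominated. The measure $w$ may depend on the kernel.

Several notions of low dimension for a single policy imply domination.

**Lemma 1.** *A stochastic matrix $K$ is $(\kappa,1/2)$-dominated in each of the following cases.*

*(a) Some matrix $M$ of rank $r$ has $\max_s\sum_y|K(s,y)-M(s,y)|\le1/2$, and $\kappa=3r/2$.*

*(b) Some probability measure $\nu$ has $\|K\|_{2,\infty}^2:=\max_s\sum_yK(s,y)^2/\nu(y)\le2\kappa$, with $0/0=0$.*

*(c) $\operatorname{Ent}(K[0,1]^{\mathcal S},1/8)\le d$ for some $d\ge1$, and $\kappa=56d$.*

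The norm in (b) is the one that [2] controls by type II Poincaré inequalities. Their matrices act on state-action pairs, and summing over the final action preserves domination. They consider stationary policies, and the next result shows that this is enough.

**Proposition 1.** *Suppose that for each decision rule $\sigma$ there is a random integer $G\ge0$ with $\mathbb EG\le k$ such that $\mathbb E[P_\sigma^G]$ is $(\kappa,1/2)$-dominated. Then the MDP is $(Ck,Ck^2\kappa)$-locally mixing.*

Both statements are proved in Appendix A.

**Slippery rooms.** Suppose the states are divided into $r$ rooms. At each step, with probability $p$, the agent slips to a state drawn from a distribution $\mu_i$ attached to its current room. Otherwise the dynamics are arbitrary. Conditioning on the first slip shows that this MDP is $(\lceil1/p\rceil,r)$-locally mixing, with

$$w=\sum_{t<k}p(1-p)^t\sum_{i\le r}\mu_iP_{\sigma_{t+1}}\cdots P_{\sigma_{k-1}}.$$

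Here $w$ depends on the policy, since the agent may walk to any target between slips.

## 4 The Dimension of Shifted Optimal Values

### 4.1 Main result

**Theorem 1.** *In any $(k,\kappa)$-locally mixing MDP, for all $\varepsilon\in(0,1/2]$ and all $m\ge Ck\kappa\log(1/\varepsilon)$,*

$$\operatorname{Ent}(\mathcal V_m,\varepsilon)\le C\kappa\log^2(2\kappa)\log(1/\varepsilon).$$

The proof is in Appendix B. Lemma 1(a) and Proposition 1 turn the theorem into a statement about successor measures.

**Corollary 1.** *Suppose that for every decision rule $\sigma$, the matrix $(1-\gamma)P_\sigma^j(I-\gamma P_\sigma)^{-1}$ is within $1/2$ of rank $r$ in the sense of Lemma 1(a). Let $h=j+(1-\gamma)^{-1}$. Then $\operatorname{Ent}(\mathcal V_m,\varepsilon)\le Crh^2\log^2(2rh)\log(1/\varepsilon)$ for all $\varepsilon\in(0,1/2]$ and $m\ge Crh^3\log(1/\varepsilon)$.*

### 4.2 Discussion

(a) Theorem 1 gives a universal representation. There is one table $F(s,a,z)$, and for each reward a string $z_R$ of $O(\kappa\log^2(2\kappa)\log(1/\varepsilon))$ bits, such that $F(s,a,z_R)$ is within $\varepsilon$ of the shifted action value $PV_m^R(s,a)$ for all $(s,a)$.

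(b) The entropy is optimal up to $\log^2(2\kappa)$, since $\kappa$ absorbing states give entropy at least $\kappa\log(1/(2\varepsilon))$. No global mixing is required.

(c) A long horizon acts as a shift. The Bellman equation gives $\|V_0^R-TV_0^R\|\le1-\gamma$, so

$$\|V_0^R-V_m^R\|\le m(1-\gamma).\tag{2}$$

The same entropy bound therefore holds, at accuracy $2\varepsilon$, for the ordinary normalized optimal values once $(1-\gamma)^{-1}\ge m/\varepsilon$.

(d) The table $F$ must be nonlinear in $z$, by the following example from Appendix C. This is why we measure dimension by entropy rather than rank.

**Proposition 2.** *For every even $\kappa$ there is a $(1,\kappa)$-locally mixing MDP with the following property. For every $m\ge1$, a linear space within distance $1/10$ of each element of $\mathcal V_m$ has dimension at least $e^{c\kappa}-1$.*

## 5 When the Dimension Collapses

### 5.1 A turnpike shared by all rewards

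Theorem 1 rests on the following statement.

**Theorem 2.** *Consider a $(k,\kappa)$-locally mixing MDP and an integer $\ell\ge1$. Let $\eta=2^{-\ell}$, $b=\ell k$, $n\ge3b\lceil4\kappa/\eta^3\rceil$ and $g\in\mathbb R^{\mathcal S}$. For a pair $\omega=(v,K)$ consisting of a time $0\le v\le n-2b$ and a $2b$-step kernel $K$, define*

$$\Phi_\omega f=T^v\max\big(T^{n-v}g,\ KT^{n-v-2b}f\big).$$

*There is a distribution of $\omega$ such that every $f\in g+[0,1]^{\mathcal S}$ satisfies*

$$T^nf-1\le\Phi_\omega f\le T^nf\qquad\text{and}\qquad\mathbb E_\omega\Phi_\omega f\ge T^nf-4\eta .$$

When $g=0$ the maximum is inactive. Then $\Phi_\omega f$ is the optimal value for terminal reward $f$ of an agent that must follow a prescribed policy during $[v,v+2b)$. The prescription is drawn without knowledge of $f$ or of the initial state. All the information about $f$ then passes through the matrix $K$, whose image is small.

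The prescribed policy averages the optimal policies of all tasks. Values are bounded, so in a typical window this average loses little for a typical task, on the states that the average visits. A task could still suffer if its own optimal trajectory avoided those states. But if many tasks had such private routes, they could be combined into one policy that keeps many more than $\kappa$ trajectories apart. Local mixing forbids this.

### 5.2 MDPs built from codes

For a fixed policy, iterating Lemma 4 in Appendix B gives entropy $O(\kappa\log(2\kappa)\log(1/\varepsilon))$ after only $O(k\log(1/\varepsilon))$ steps. For control, the additional factor $\kappa$ in the shift cannot be removed.

**Theorem 3.** *(a) For all integers $k\ge1$ and $\kappa\ge4$, there are $(k,\kappa)$-locally mixing MDPs with arbitrarily large $S$ such that*

$$\operatorname{Ent}(\mathcal V_m,\varepsilon)\ge\frac{S}{5\kappa^2}\qquad\text{whenever }m<\frac{k\kappa}8\log\frac1{2\varepsilon}.$$

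*(b) For every $\zeta\in(0,1)$, there are $(k,\kappa)$-locally mixing MDPs with arbitrarily large $S$, with $k$, $\kappa$ and $\log A$ polylogarithmic in $S$, and with $\kappa\ge k^{1/\zeta}\to\infty$, such that $\operatorname{Ent}(\mathcal V_m,1/5)\ge S^{1-\zeta}$ for all $m\le\kappa/4$.*

Part (a) uses exponentially many actions. Part (b) shows that the effect persists with far fewer, for shifts up to $(k\kappa)^{1-\zeta}/4$.

In these MDPs the reward specifies a codeword over an alphabet of size about $\kappa$. A state is a position together with a claim about the symbol there. Positions are random whatever the agent does, which gives local mixing. The agent can keep a true claim true forever, but can repair a false claim only with probability $O(1/\kappa)$ per move. The optimal value function therefore reveals the whole codeword for about $\kappa$ moves. The proof is in Appendix C.

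## 6 Learning All Rewards at the Cost of One

We use the sampling model of [2]. Each pair $(s,a)$ provides a deterministic number $Z_{s,a}$ of independent transitions, and $\hat P$ is the empirical kernel. Given $R$, let $\hat V_m^R$ be the optimal value in $\hat P$. Let $\hat\pi_R$ be a policy that is greedy in $\hat P$ at every time and state.

Call the MDP *uniformly $(k,\kappa)$-locally mixing* with respect to a probability measure $\nu$ if every $k$-step kernel has $\|K\|^2_{2,\infty}\le\kappa$ for this same $\nu$.

**Theorem 4.** *Let the MDP be uniformly $(k,\kappa)$-locally mixing with respect to $\nu$, with $S\ge\kappa^3$. Let $Z\ge1$, $\delta\in(0,1/2]$ and $\iota=\log(2SAZ/\delta)$. Suppose that $Z_{s,a}\ge Z(1+S\nu(s))$ for all $(s,a)$, and that $m\ge Ck\kappa\iota$. Then with probability at least $1-\delta$, simultaneously for all rewards $R$,*

$$\max\Big(\|\hat V_m^R-V_m^R\|,\ \|V_m^R-V_m^{R,\hat\pi_R}\|\Big)\le C\iota^4\left(\sqrt{\frac{H+k^5\kappa^3}{Z}}+\frac{k^2\kappa^2H}{Z}\right).$$

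The sampling condition can be met with $3ZSA$ transitions. When $H\ge k^5\kappa^3$ and $\varepsilon\le(k\kappa)^{-2}$, accuracy $\varepsilon$ therefore costs $\tilde O(SAH/\varepsilon^2)$ transitions. The planner performs no truncation and needs no spectral gap. Deleting the first $m$ rewards changes the normalized value of any policy by at most $m(1-\gamma)$. So $\hat\pi_R$ also solves the unshifted problem, with additional error at most $2m(1-\gamma)$.

**Proposition 3.** *In this sampling model, the following hold for every learner.*

*(a) Let $S\ge3$, $A\ge2$, $m\ge1$ and $\varepsilon\le1/24$. On uniformly $(1,3)$-locally mixing MDPs, expected suboptimality below $\varepsilon$ requires $cSAH/\varepsilon^2$ transitions, even for one known reward.*

*(b) For every $\zeta\in(0,1)$ there are uniformly $(k,\kappa)$-locally mixing families with arbitrarily large $S$, with $k,\kappa,\log A$ polylogarithmic in $S$ and $\kappa/k\to\infty$, that have the following property. If $m\ge1$ and $H\le\kappa/4$, returning $1/12$-optimal policies for all rewards with probability above $1/2$ requires $S^{2-\zeta}A$ transitions.*

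The proofs are in Appendices D and E.

## 7 Limitations and Future Work

**The hypothesis.** Every policy must mix locally. This holds under sufficient noise but fails in deterministic mazes. We do not know whether a hypothesis on optimal policies alone would suffice.

**The representation.** Theorem 1 is an existence result, and we give no fast way to compute $z_R$. The string $z_R$ describes values far from the rewards. Acting near them still requires $R$.

**Sampling.** Theorem 4 needs a generative model, a common measure $\nu$, and more samples where $\nu$ is large. We do not address exploration.

**Sharpness.** The constants are large. We do not know whether the factor $\log^2(2\kappa)$ in Theorem 1 is necessary, and we have not optimized the lower-order terms in Theorem 4.

## 8 Conclusion

Low rank passes from individual policies to optimal control with only a polylogarithmic loss in dimension. The cost is paid in time: the shift must be longer by a factor equal to the rank. Beyond that shift, in uniformly mixing MDPs with long horizons, all rewards can be learned from essentially the data needed for one.

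## References

[1] A. Touati, Y. Ollivier. Learning one representation to optimize all rewards. NeurIPS, 2021.

[2] B. Dubail, S. Stojanovic, A. Proutiere. Shift before you learn: enabling low-rank representations in reinforcement learning. arXiv:2509.05193, 2025.

[3] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

[4] A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.

[5] S. M. B. Azad, J. Hoffmann, I. Nematollahi, H. Zhu, A. Valada, J. Boedecker. Spectral alignment in forward-backward representations via temporal abstraction. arXiv:2603.20103, 2026.

[6] C. Zheng, R. K. Jayanth, B. Eysenbach. Can we really learn one representation to optimize all rewards? arXiv:2602.11399, 2026.

[7] M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

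[8] M. Zurek, Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

[9] C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.

[10] Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

[11] Z. Chen, Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.

[12] T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.

[13] P. Amortila, D. Foster, N. Jiang, A. Krishnamurthy, Z. Mhammedi. Reinforcement learning under latent dynamics: toward statistical and algorithmic modularity. arXiv:2410.17904, 2024.

[14] K. Yosida, S. Kakutani. Operator-theoretical treatment of Markoff's process and mean ergodic theorem. Annals of Mathematics, 1941.

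[15] M. Akian, S. Gaubert. Spectral theorem for convex monotone homogeneous maps, and ergodic control. Nonlinear Analysis, 2003.

[16] J. F. Shapiro. Turnpike planning horizons for a Markovian decision model. Management Science, 1968.

[17] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. Journal of the ACM, 1992.

[18] C. Papadimitriou. Games against nature. Journal of Computer and System Sciences, 1985.

[19] J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. STOC, 2000.

[20] J. Briët, Z. Dvir, S. Gopi. Outlaw distributions and locally decodable codes. ITCS, 2017.

[21] C. Derman, R. Strauch. A note on memoryless rules for controlling sequential control processes. Annals of Mathematical Statistics, 1966.

[22] M. Ledoux, M. Talagrand. Probability in Banach Spaces. Springer, 1991.

## Appendix A. Local Mixing

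### A.1 Two properties of domination

**Lemma 2.** *A product of $\ell$ matrices that are each $(\kappa,1/2)$-dominated is $(2\kappa,2^{-\ell})$-dominated.*

*Proof.* Write $K_i=B_i+E_i$ with $B_i(s,y)=\min(K_i(s,y),w_i(y))$. The matrix $E_i$ is nonnegative with row sums at most $1/2$. We have

$$K_1\cdots K_\ell=\sum_{i\le\ell}E_1\cdots E_{i-1}B_iK_{i+1}\cdots K_\ell+E_1\cdots E_\ell .$$

Each row of the $i$-th summand is at most $2^{1-i}w_iK_{i+1}\cdots K_\ell$, a measure of mass at most $2^{1-i}\kappa$. The last term has row sums at most $2^{-\ell}$. ∎

**Lemma 3.** *If $K$ is not $(\kappa,1/2)$-dominated, there is a random pair $(s,U)$ with $\mathbb EK(s,U)>1/2$ and $\mathbb P(y\in U)\le1/(2\kappa)$ for every $y$.*

*Proof.* By (1), $\min_w\max_{s,U}[K(s,U)-w(U)]>1/2$. The minimax theorem gives a random pair with $\mathbb EK(s,U)-\kappa\max_y\mathbb P(y\in U)>1/2$. Both conclusions follow. ∎

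### A.2 Proof of Lemma 1

(a) Among the rows of $M$, choose a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Let $w$ be the sum of their absolute values. Then $w$ has mass at most $3r/2$, and $M(s,y)\le w(y)$. Hence $(K(s,y)-w(y))_+\le|K(s,y)-M(s,y)|$.

(b) Take $w=\kappa\nu$ and use $(x-u)_+\le x^2/(4u)$.

(c) Suppose $K$ is not dominated. Draw $N=\lfloor7d\rfloor>6d$ independent pairs from Lemma 3, and set $X_i=K(s_i,U_i)-K(s_i,\bigcup_{j\ne i}U_j)$. Then $X_i\le1$ and $\mathbb EX_i>7/16$, so $\mathbb P(X_i>1/4)\ge1/4$. Fix a realization in which at least $N/4$ indices have $X_i>1/4$.

For a set $I$ of such indices, let $f_I$ be the indicator of $\bigcup_{i\in I}U_i$. If $i\in I\setminus I'$, then $Kf_I(s_i)-Kf_{I'}(s_i)\ge X_i>1/4$. The entropy at scale $1/8$ is thus at least $(N/4)\log2>d$, a contradiction. ∎

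### A.3 Proof of Proposition 1

Set $\ell=\lceil10k\rceil$, $L=20\ell$, $N=\lceil100\kappa\rceil$ and $\kappa'=50N(\ell+1)(L+1)$. We show that the MDP is $(L,\kappa')$-locally mixing.

For any $\sigma$, the fifth power of $\mathbb E[P_\sigma^G]$ is $(2\kappa,1/32)$-dominated by Lemma 2. It equals $\mathbb E[P_\sigma^{G'}]$ for some $G'$ with $\mathbb P(G'\le\ell)\ge1/2$. So for any states $y_i$ and disjoint sets $U_i$,

$$\frac1N\sum_{i\le N}\mathbb P^\sigma_{y_i}(s_t\in U_i\text{ for all }t\le\ell)\le\frac1{16}+\frac{4\kappa}N<0.11 .\tag{3}$$

Suppose $P_{\sigma_0}\cdots P_{\sigma_{L-1}}$ is not $(\kappa',1/2)$-dominated, and take $(s,U)$ from Lemma 3. Define

$$f_t=P_{\sigma_t}\cdots P_{\sigma_{L-1}}\mathbf 1_U,\qquad\Omega=\{y:\max_{0\le t\le L}f_t(y)\ge1/4\}.$$

Since $\mathbb Ef_t(y)\le1/(2\kappa')$, we have $\mathbb P(y\in\Omega)\le2(L+1)/\kappa'$ for every $y$.

Under the policy $(\sigma_t)$, the process $f_t(s_t)$ is a martingale in $[0,1]$. Stop it when it first falls below $1/4$. This shows that the trajectory from $s$ stays in $\Omega$ through time $L$ with probability at least $(4f_0(s)-1)/3$. The expectation of this bound is at least $1/3$.

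Let $\tau$ be the exit time from $\Omega$ and let $\beta=1-1/L$. Maximizing $\mathbb E[1-\beta^\tau]$ is a discounted control problem, so a stationary rule $\sigma_\Omega$ is optimal. Averaged over $(s,\Omega)$, its value is at least $(1-e^{-1})/3\ge1/5$. Since $1-\beta^\tau\le\mathbf 1\{\tau>\ell\}+1/20$, this rule achieves $\tau>\ell$ with average probability at least $3/20$.

Draw $N$ independent copies $(y_i,\Omega_i)$ of $(s,\Omega)$. Let $U_i=\Omega_i\setminus\bigcup_{j\ne i}\Omega_j$, and let $\sigma$ agree with $\sigma_{\Omega_i}$ on $U_i$. By independence, the trajectory of $\sigma_{\Omega_i}$ from $y_i$ meets another $\Omega_j$ by time $\ell$ with probability at most $2N(\ell+1)(L+1)/\kappa'=1/25$. The left side of (3) therefore has expectation at least $3/20-1/25=0.11$, a contradiction. ∎

## Appendix B. Proof of the Main Result

In this appendix $\eta=2^{-\ell}$ and $b=\ell k$. By Lemma 2, every $b$-step kernel is $(2\kappa,\eta)$-dominated.

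### B.1 The shared turnpike: proof of Theorem 2

Monotonicity gives $T^nf-1\le T^ng\le\Phi_\omega f\le T^nf$.

Call $\theta=(f,s)$, with $f\in g+[0,1]^{\mathcal S}$, a task. There are finitely many pairs $\omega$. By the minimax theorem, it suffices to fix a finitely supported distribution of tasks and find one $\omega$ with

$$\mathbb E_\theta[T^nf(s)-\Phi_\omega f(s)]\le4\eta .\tag{4}$$

For each task, let $V_t^\theta=T^{n-t}f$ and define the gaps

$$\Delta_t^\theta(y,a)=V_t^\theta(y)-PV_{t+1}^\theta(y,a)\ge0.$$

Let $\pi^\theta$ be a deterministic Markov policy whose gaps vanish, and let $\mathbb P^\theta$ be the law of its trajectory from $s$. Let $\bar{\mathbb P}=\mathbb E_\theta\mathbb P^\theta$.

**Step 1: choosing a window.** For two tasks $\theta=(f,s)$ and $\theta'=(f',s')$, telescoping gives

$$\mathbb E^{\theta'}\sum_{t<n}\Delta_t^\theta(s_t,a_t)=T^nf(s')-T^nf'(s')+\mathbb E^{\theta'}(f'-f)(s_n)\le2 .$$

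The interval $[0,n)$ contains $J=\lceil4\kappa/\eta^3\rceil$ disjoint windows of length $3b$. One of them, $[u,u+3b)$, satisfies

$$\mathbb E_\theta\,\bar{\mathbb E}\sum_{t=u}^{u+3b-1}\Delta_t^\theta(s_t,a_t)\le\frac2J .\tag{5}$$

Set $v=u+b$.

**Step 2: the shared policy.** As in [21], define the randomized Markov policy $\bar\pi_t(a\mid y)=\bar{\mathbb P}(a_t=a\mid s_t=y)$, arbitrarily on states of probability zero. Let $\bar K$ be its transition matrix from time $v$ to time $v+2b$. By induction on time, $\bar K$ maps the law of $s_v$ under $\bar{\mathbb P}$ to the law of $s_{v+2b}$.

For $t\le v$, the loss from imposing this policy is

$$h_t^\theta=V_t^\theta-T^{v-t}\max\big(T^{n-v}g,\ \bar KV^\theta_{v+2b}\big)\in[0,1]^{\mathcal S}.$$

Since $T$ is a maximum over actions, for $t<v$ and every action $a$,

$$h_t^\theta(y)\le\Delta_t^\theta(y,a)+Ph_{t+1}^\theta(y,a).\tag{6}$$

At time $v$ we have $h_v^\theta\le V_v^\theta-\bar KV_{v+2b}^\theta$, so

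$$\bar{\mathbb E}h_v^\theta(s_v)\le\bar{\mathbb E}\big[V_v^\theta(s_v)-V^\theta_{v+2b}(s_{v+2b})\big]=\bar{\mathbb E}\sum_{t=v}^{v+2b-1}\Delta_t^\theta(s_t,a_t).\tag{7}$$

Let $\Omega_t^\theta=\{y:h_t^\theta(y)\ge\eta\}$.

**Step 3: other tasks rarely visit $\Omega^\theta$.** By (6), the process

$$h_t^\theta(s_t)+\sum_{u\le i<t}\Delta_i^\theta(s_i,a_i),\qquad u\le t\le v,$$

is a nonnegative submartingale under every $\mathbb P^{\theta'}$. Doob's maximal inequality, (7) and (5) give, for independent $\theta$ and $\theta'$,

$$\mathbb E_{\theta,\theta'}\,\mathbb P^{\theta'}\big(s_t\in\Omega_t^\theta\text{ for some }t\in[u,v]\big)\le\frac2{J\eta}.\tag{8}$$

**Step 4: a task rarely stays in its own $\Omega^\theta$.** Let $p_\theta=\mathbb P^\theta(s_t\in\Omega_t^\theta\text{ for all }t\in[u,v])$. Draw $N=\lceil2\kappa/\eta\rceil$ independent tasks $\theta_i$, and set

$$U_t^i=\Omega_t^{\theta_i}\setminus\bigcup_{j\ne i}\Omega_t^{\theta_j}.$$

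For each $t$ these sets are disjoint. So there is one deterministic Markov policy on $[u,v)$ that agrees with $\pi_t^{\theta_i}$ on $U_t^i$ for all $i$. Let $K'$ be its $b$-step kernel, and let $\mu_i$ be the law of $s_u$ under $\mathbb P^{\theta_i}$.

A path that stays in the sets $U_t^i$ has the same probability under this policy as under $\pi^{\theta_i}$. By (1) and the disjointness of the sets $U_v^i$,

$$\frac1N\sum_i\mathbb P^{\theta_i}\big(s_t\in U_t^i\text{ for all }t\in[u,v]\big)\le\frac1N\sum_i\mu_iK'(U_v^i)\le\eta+\frac{2\kappa}N\le2\eta .$$

By (8), the left side has expectation at least

$$\mathbb E_\theta p_\theta-\frac{2(N-1)}{J\eta}\ge\mathbb E_\theta p_\theta-\eta.$$

Thus $\mathbb E_\theta p_\theta\le3\eta$.

**Step 5: conclusion.** Under $\mathbb P^\theta$ the gaps $\Delta^\theta$ vanish, so $h_t^\theta(s_t)$ is a submartingale on $[0,v]$ by (6). Stop it at the first $t\in[u,v]$ with $s_t\notin\Omega_t^\theta$, or at $v$ if there is none. This gives $h_0^\theta(s)\le\eta+p_\theta$, and hence $\mathbb E_\theta h_0^\theta(s)\le4\eta$.

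This is (4) with $\bar K$ in place of $K$. Drawing the actions of $\bar\pi$ independently for each time and state expresses $\bar K$ as an average of $2b$-step kernels. The map $K\mapsto\mathbb E_\theta\Phi_{(v,K)}f(s)$ is convex, so one of these kernels does at least as well as $\bar K$. ∎

### B.2 Covering the image of one policy

The next proof adapts the Gaussian argument for the dual Sudakov inequality [22].

**Lemma 4.** *Let $K$ be a $2b$-step kernel. The cube $[0,1]^{\mathcal S}$ can be partitioned into at most $M=2\exp(2\kappa\eta^{-2}\log(8\kappa/\eta))$ classes whose images under $K$ have diameter at most $12\eta$.*

*Proof.* Write $K=K_1K_2$, where $K_i$ is $(2\kappa,\eta)$-dominated by $w_i$. Let $B(y,z)=\min(K_2(y,z),w_2(z))$ and $\alpha=2\eta^{-2}\log(8\kappa/\eta)$. Let $\xi$ be a centered Gaussian vector on the support of $w_2$, with independent coordinates of variance $1/(\alpha w_2(z))$.

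Each $B\xi(y)$ has variance at most $1/\alpha$, so $\mathbb P(|B\xi(y)|>\eta)\le\eta/(4\kappa)$. By Markov's inequality, the symmetric set

$$\Gamma=\{x:w_1(\{y:|Bx(y)|>\eta\})\le\eta\}$$

contains $\xi$ with probability at least $1/2$. For $f\in[0,1]^{\mathcal S}$, restricted to the support of $w_2$, the Gaussian density formula and the symmetry of $\Gamma$ give

$$\mathbb P(\xi\in f+\Gamma)\ge\exp\Big(-\frac\alpha2\sum_zw_2(z)f(z)^2\Big)\mathbb P(\xi\in\Gamma)\ge\frac1M .$$

A maximal family of disjoint translates $f'+\Gamma$, with $f'$ in the cube, therefore has at most $M$ members.

Each $f+\Gamma$ meets one such translate $f'+\Gamma$. Then $|B(f-f')|\le2\eta$ outside a set $Y$ with $w_1(Y)\le2\eta$. It follows that $|K_2(f-f')|\le3\eta+\mathbf 1_Y$, and (1) gives $\|K(f-f')\|\le6\eta$. Assign $f$ to the class of $f'$. ∎

### B.3 Proof of Theorem 1

Fix $\eta=2^{-7}$, $n=3b\lceil4\kappa/\eta^3\rceil$ and $L=\lceil\log_2(4\kappa/\eta)\rceil$. We claim that $T^{n+b}$ maps any ball of radius $r$ into a union of at most $2M^L$ balls of radius $r/2$. By homogeneity, we may take the ball to be $g+[0,1]^{\mathcal S}$.

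Draw $\omega_1,\dots,\omega_L$ independently from Theorem 2, and set $\Psi f=\max_i\Phi_{\omega_i}f$. Fix $f$ in the ball and let $Y=\{y:T^nf(y)-\Psi f(y)>8\eta\}$. By Markov's inequality and independence, each state lies in $Y$ with probability at most $2^{-L}$.

Choose a $b$-step kernel $K_f$ with $T^{n+b}f=K_fT^nf$. Let $w_f$ be its dominating measure, which does not depend on the $\omega_i$. Then

$$0\le T^{n+b}f-T^b\Psi f\le K_f(T^nf-\Psi f)\le9\eta+w_f(Y).$$

Since $\mathbb Ew_f(Y)\le2\kappa2^{-L}\le\eta/2$, with probability at least $1/2$ we have

$$0\le T^{n+b}f-T^b\Psi f\le10\eta .\tag{9}$$

Now let $\mathcal P$ be a subset of the ball whose images under $T^{n+b}$ are pairwise more than $22\eta$ apart. Fix $\omega_i=(v_i,K_i)$ so that (9) holds for at least half of $\mathcal P$.

For each $i$, the functions $T^{n-v_i-2b}f$ lie in the translated cube $T^{n-v_i-2b}g+[0,1]^{\mathcal S}$. Classify them by Lemma 4, applied to $K_i$. If $f$ and $f'$ share all $L$ classes, then $\|T^b\Psi f-T^b\Psi f'\|\le12\eta$, because $T$ and maxima are nonexpansive. If both also satisfy (9), their images under $T^{n+b}$ are within $22\eta$, so $f=f'$. Hence $|\mathcal P|\le2M^L$. A maximal $\mathcal P$ gives a cover of radius $22\eta<1/4$, which proves the claim.

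Apply the claim $\lceil\log_2(1/(2\varepsilon))\rceil$ times, starting from $[0,1]^{\mathcal S}$. We have $n+b\le Ck\kappa$ and $\log(2M^L)\le C\kappa\log^2(2\kappa)$. The sets $\mathcal V_m$ decrease with $m$, so the theorem follows. ∎

## Appendix C. Lower Bounds on the Dimension

### C.1 The construction

Let $q\ge4$ be a power of two, and let $L$ be an integer with $d=\lfloor L/(4q\log q)\rfloor\ge1$. There is a linear code $\mathcal C\subseteq\mathbb F_q^L$ of dimension $d$ that contains the constant vectors and whose nonzero words have at most $2L/q$ zeros. Indeed, take the span of the all-ones vector and $d-1$ uniform vectors. Any combination involving a random vector is uniform. By Chernoff's bound, it has more than $2L/q$ zeros with probability at most $e^{-L/(3q)}<q^{-d}$. A union bound gives both the zero count and linear independence.

Fix $n\ge1$ and $\rho\in(0,1]$. The states are the pairs $(x,z)\in[L]^n\times\mathbb F_q$, and the actions are the words $a\in\mathcal C$. With probability $1-\rho$ the state does not change. Otherwise it *moves* to

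$$\big((x_2,\dots,x_n,u),\ z+a(u)-a(x_1)\big),\qquad u\text{ uniform in }[L].$$

After $n$ moves, $x$ is uniform under every policy. If $n$ moves occur within $k$ steps with probability at least $1/2$, the MDP is therefore $(k,q)$-locally mixing, with $w\equiv L^{-n}$. If $\rho=1$, it is uniformly $(n,q)$-locally mixing with respect to the uniform measure.

Let $\mathcal W$ be the set of functions $F:[L]^n\to\mathbb F_q$ that are invariant under cyclic rotation of the coordinates and whose restriction to every axis-parallel line lies in $\mathcal C$. Choose $I\subseteq[L]$ of size $d$ such that restriction $\mathcal C\to\mathbb F_q^I$ is bijective. Interpolating one coordinate at a time, every function on $I^n$ has a unique extension whose lines lie in $\mathcal C$. By uniqueness, rotation-invariant functions have rotation-invariant extensions. So the elements of $\mathcal W$ take arbitrary values at representatives $x^1,\dots,x^D$ of the rotation orbits in $I^n$, and $D\ge d^n/n$.

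**Lemma 5.** *For $F\in\mathcal W$, let $f_F(x,z)=\mathbf 1\{z=F(x)\}$. One stationary policy keeps the set $\{z=F(x)\}$ invariant, so $T^mf_F=1$ on that set. Outside it, $T^mf_F\le1-(1-2\rho/q)^m$.*

*Proof.* The word $a_x(u)=F(x_2,\dots,x_n,u)$ lies in $\mathcal C$, and $a_x(x_1)=F(x)$ by rotation invariance. After a move under action $a$, the discrepancy between the claim and the value of $F$ is $e(u)$, where

$$e=a-a_x+(z-a(x_1))\mathbf 1\in\mathcal C,\qquad e(x_1)=z-F(x).$$

If $z=F(x)$, the action $a=a_x$ gives $e=0$. Otherwise $e\ne0$ for every action, so $e(u)=0$ with probability at most $2/q$. ∎

It follows that the $q^D$ functions $T^mf_F$ are pairwise at least $(1-2\rho/q)^m$ apart.

### C.2 Proof of Theorem 3

(a) Take $n=1$, $\rho=1/k$ and $q\in(\kappa/2,\kappa]$. A move occurs within $k$ steps with probability at least $1-1/e$. The separation is $(1-2/(kq))^m\ge e^{-8m/(k\kappa)}>2\varepsilon$. Since $S=qL$, the entropy is at least $d\log q\ge S/(5\kappa^2)$ for large $L$.

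(b) Let $j=\lceil1/\zeta\rceil$ and let $n$ be a large power of two. Take $\rho=1$, $k=n$, $\kappa=q=n^j$ and $L=n^{j+2j^2}$. Then $n\le\log S$ and $\log A\le n^{2j^2}$. Moreover,

$$\frac{\log D}{\log S}\ge\frac{2j^2}{j+2j^2}-o(1)\ge1-\frac\zeta2-o(1).\tag{10}$$

For $m\le q/4$ the separation is at least $1/2$, so the entropy at scale $1/5$ is at least $D\log q\ge S^{1-\zeta}$. ∎

### C.3 Proof of Proposition 2

A random choice gives a family $\mathcal I$ of at least $e^{c\kappa}$ subsets of $[\kappa]$, each of size $\kappa/2$, with pairwise intersections of size at most $3\kappa/8$. Take $\kappa$ absorbing states, and one further state for each nonempty $\mathcal B\subseteq\mathcal I$. At $\mathcal B$, the actions are the sets $I\in\mathcal B$, and action $I$ leads to a uniform element of $I$. This MDP is $(1,\kappa)$-locally mixing.

For $m\ge1$, the value $T^m\mathbf 1_I(\mathcal B)$ is $1$ if $I\in\mathcal B$ and at most $3/4$ otherwise. Suppose it is always within $1/10$ of $\langle\phi(\mathcal B),z_I\rangle$, with vectors in $\mathbb R^d$. Then the halfspaces $\{z:\langle\phi,z\rangle>7/8\}$ shatter the points $z_I$, where $\phi=0$ gives the empty set. Hence $|\mathcal I|\le d+1$. ∎

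## Appendix D. Proof of Theorem 4

Theorem 1 covers the true value functions, but the planner uses the empirical ones, and $\hat P$ need not mix in $k$ steps. We first show that the empirical iterates nevertheless approach a small set that does not depend on the data. We then apply a variance argument.

Let $\hat T$ be the empirical operator, and set

$$e(f)(s)=\max_a|(\hat P-P)f(s,a)|,\qquad c_s=1+S\nu(s),\qquad\tau=C_0\sqrt{k\kappa\iota^3/Z},$$

where $C_0$ is a sufficiently large constant. We may assume $\tau\le1$, since the theorem is trivial otherwise. We have $|\hat Tf-Tf|\le e(f)$. By Cauchy–Schwarz,

$$T^jf\le\sqrt\kappa\,\|f\|_{L^2(\nu)}\qquad\text{for }f\ge0,\ j\ge k.\tag{11}$$

By Theorem 1, for some $1\le j_0\le Ck\kappa\iota$, the set $\mathcal V_{j_0}$ has a $1/(2Z)$-net $\mathcal N\subseteq[0,1]^{\mathcal S}$ with $\log|\mathcal N|\le C\kappa\iota^3$. Define

$$i_0=k(1+\lceil\log_2S\rceil),\qquad m_0=j_0+k+i_0\le Ck\kappa\iota,\qquad\mathcal G=T^{k+i_0}\mathcal N .$$

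We write $\operatorname{Var}_{s,a}$ for variance under $P(s,a,\cdot)$.

### D.1 Regularity of the empirical iterates

**Lemma 6.** *With probability at least $1-\delta$, the following hold.*

*(i) $\|T^je(f)\|\le\tau\|f\|$ for all $f$ and all $j\ge k$.*

*(ii) Every $g\in\mathcal G$ has $\|e(g)\|\le\tau$. For every $f\in[0,1]^{\mathcal S}$, the function $\hat T^{m_0}f$ is within $2m_0\tau$ of $\mathcal G$.*

*(iii) For every $g\in\mathcal G$ there is a function $x_g\ge0$, with $T^jx_g\le C\iota^3$ for $j\ge k$, such that for all $(s,a)$,*

$$|(\hat P-P)g(s,a)|\le\sqrt{2x_g(s)\operatorname{Var}_{s,a}(g)/Z}+x_g(s)/Z .$$

*Proof.* **Concentration.** Suppose the variables $X_s$ are independent and satisfy $\mathbb P(X_s>x)\le2Ae^{-2x}$. Then

$$\mathbb E\exp\sum_s(X_s-\iota)_+\le(1+2Ae^{-2\iota})^S\le e.$$

If such a family is attached to each $f$ in a deterministic finite class $\mathcal F$, a union bound gives

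$$\sum_s(X_s(f)-\iota)_+\le\log|\mathcal F|+C\iota\qquad\text{for all }f\in\mathcal F.\tag{12}$$

We use at most $(i_0+1)(S+1)+2$ classes, and $k\le Z$. So the term $C\iota$ can be chosen to make all instances of (12) hold together with probability at least $1-\delta$. By Hoeffding's inequality, $X_s(f)=Zc_s\,e(f)(s)^2$ has the required tail for $f\in[0,1]^{\mathcal S}$.

**Part (i).** Apply (12) to $\{0,1\}^{\mathcal S}$. This gives $ZS\|e(f)\|^2_{L^2(\nu)}\le CS\iota$ at the vertices of the cube, and by convexity on the whole cube. By (11), $\|T^je(f)\|\le\tau/2$ there. For general $f$, split into positive and negative parts.

**Part (iii).** Let $x_g(s)$ be the least nonnegative number for which the inequality holds for all $a$. Bernstein's inequality gives $\mathbb P(c_sx_g(s)>x)\le2Ae^{-x}$. Apply (12) to $X_s=c_sx_g(s)/2$ and the class $\mathcal G$. Since $c_s\ge1$, the function $y=(x_g-2\iota)_+$ satisfies $\sum_sc_sy(s)\le C\kappa\iota^3$. Since $c_s\ge2\sqrt{S\nu(s)}$, we get $\|y\|_{L^2(\nu)}\le C\kappa\iota^3/\sqrt S$. Now use (11) and $S\ge\kappa^3$.

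**Part (ii).** A *patch* is a function $p:\mathcal S\to\tau\mathbb Z\cap[-1,1]$. Let $T_pf$ be $Tf+p$ clipped to $[0,1]$, so that $|T_pf-T_pf'|\le T|f-f'|$.

For $0\le i\le i_0$ and $0\le u\le S$, let $\mathcal F_{i,u}$ consist of the functions obtained from some $T^ig$, with $g\in\mathcal N$, by applying $k$ operators $T_p$ whose patches each have at most $u$ nonzero entries. These classes are deterministic, and

$$\log|\mathcal F_{i,u}|\le\log|\mathcal N|+ku\log(3S/\tau)\le C(\kappa\iota^3+ku\iota).$$

Each state with $e(f)(s)\ge\tau$ contributes at least $Z\tau^2-\iota$ to (12). For large $C_0$, there are therefore at most $(1+u)/4$ such states. Since their number is an integer,

$$\#\{s:e(f)(s)\ge\tau\}\le u/2\qquad\text{for all }f\in\mathcal F_{i,u}.\tag{13}$$

As $\mathcal G=\mathcal F_{i_0,0}$, this proves the first assertion.

Now fix $f\in[0,1]^{\mathcal S}$ and choose $g\in\mathcal N$ within $\tau$ of $T^{j_0}f$. Write $\hat f_i=\hat T^{j_0+k+i}f$, and let $[\cdot]$ denote rounding toward zero to $\tau\mathbb Z$. Set $p_i=0$ for $i<0$ and $p_0=[\hat f_0-T^kg]$. For $i\ge0$, define recursively

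$$f_i=T_{p_i}\cdots T_{p_{i-k+1}}T^ig,\qquad p_{i+1}=[\hat Tf_i-Tf_i].$$

Thus $f_i$ tracks $\hat f_i$ while remembering only the last $k$ patches.

We have $|p_{i+1}|\le e(f_i)$, and $p_{i+1}$ vanishes where $e(f_i)<\tau$. By (13), its support is at most half as large as the largest support among the preceding $k$ patches. By induction, $p_i$ has at most $S2^{-\lceil i/k\rceil}$ nonzero entries. The $k$ patches in $f_{i_0}$ therefore vanish, and $f_{i_0}\in\mathcal G$.

It remains to bound the tracking error. We have $\|\hat f_0-f_0\|\le\tau$ and $\|\hat Tf_i-T_{p_{i+1}}f_i\|\le\tau$. The functions $T_{p_{i+1}}f_i$ and $f_{i+1}$ are the images, under the same $k$ operators, of $T_{p_{i-k+1}}T^ig$ and $T^{i+1}g$. Hence

$$\|\hat f_{i+1}-f_{i+1}\|\le\|\hat f_i-f_i\|+\tau+\big\|T^k|p_{i-k+1}|\big\| .$$

Part (i) gives $\|T^k|p_l|\|\le\tau$ for $l\ge1$. For $p_0$, induction gives $|\hat T^jf-T^jf|\le\sum_{l<j}T^le(\hat T^{j-1-l}f)$, so part (i) yields $\|T^k|p_0|\|\le(j_0+k+1)\tau$. Summing over $i$,

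$$\|\hat f_{i_0}-f_{i_0}\|\le(2i_0+j_0+k+2)\tau\le2m_0\tau .\qquad∎$$

### D.2 From regularity to policies

Work on the event of Lemma 6 and fix any reward. The assumption on $m$ gives $m\ge m_0+k$. Let $W_t=\hat V^R_{(m-t)_+}$ and $\lambda_t=\gamma^{(t+1-m)_+}$, with $0^0=1$. The weights $\lambda_t$ decrease from $\lambda_{-1}=1$, and $\sum_{t\ge0}\lambda_t\le H$. The empirical Bellman equations give

$$\lambda_{t-1}W_t(s)\ge(\lambda_{t-1}-\lambda_t)R(s,a)+\lambda_t\hat PW_{t+1}(s,a),\tag{14}$$

with equality for the action chosen by $\hat\pi_R$. For a policy $\pi$ and an initial state, define, in the true MDP,

$$\mathcal E=\mathbb E^\pi\sum_{t\ge0}\lambda_t|(\hat P-P)W_{t+1}|(s_t,a_t).$$

Summing (14) shows that $V_m^{R,\pi}\le W_0+\mathcal E$ for every $\pi$, and that $V_m^{R,\pi}\ge W_0-\mathcal E$ for $\pi=\hat\pi_R$. It therefore suffices to bound $\mathcal E$ for every policy and initial state.

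**Total variance.** Since all values lie in $[0,1]$,

$$\operatorname{Var}_{s,a}(W_{t+1})\le P(1-W_{t+1})^2(s,a)-(1-W_t(s))^2+2\big(PW_{t+1}(s,a)-W_t(s)\big)_+ .$$

Multiply by $\lambda_t$, take expectations and sum over $t$. By summation by parts, the first two terms contribute at most $1$. By (14),

$$\lambda_t(PW_{t+1}-W_t)_+\le\lambda_t|(\hat P-P)W_{t+1}|+\lambda_{t-1}-\lambda_t.$$

Therefore

$$\mathbb E^\pi\sum_t\lambda_t\operatorname{Var}_{s_t,a_t}(W_{t+1})\le3+2\mathcal E .\tag{15}$$

**Approximation by $\mathcal G$.** Write $W_{t+1}=g_t+r_t$, where $g_t$ is a nearest point of $\mathcal G$. For $t<m-m_0$, Lemma 6(ii) gives $\|r_t\|\le2m_0\tau$. For $t\ge m$, the same statement and (2), applied to $\hat P$, give $\|r_t\|\le2m_0\tau+m_0(1-\gamma)$. At the remaining $m_0$ times, $\|r_t\|\le1$. Hence

$$\sum_t\lambda_t\|r_t\|\le2m_0(\tau H+1).\tag{16}$$

**Conclusion.** Each of the first $k$ terms of $\mathcal E$ is at most $\|e(g_t)\|+2\|r_t\|\le5m_0\tau$. For $t\ge k$, write $x_t=x_{g_t}(s_t)$. Lemma 6(iii) and the triangle inequality for standard deviations give

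$$|(\hat P-P)W_{t+1}|(s_t,a_t)\le\sqrt{\frac{2x_t\operatorname{Var}_{s_t,a_t}(W_{t+1})}Z}+\frac{x_t}Z+\|r_t\|\sqrt{\frac{2x_t}Z}+e(r_t)(s_t).$$

Here $\mathbb E^\pi x_t\le C\iota^3$. By this and Lemma 6(i), the last two terms together have expectation at most $2\tau\|r_t\|$. Cauchy–Schwarz, (15) and (16) now yield

$$\mathcal E\le5km_0\tau+C\sqrt{\frac{\iota^3H(3+2\mathcal E)}Z}+\frac{C\iota^3H}Z+4m_0\tau(\tau H+1).$$

Since $\mathcal E\le H$ is finite, we may solve this inequality:

$$\mathcal E\le C\left(\sqrt{\frac{\iota^3H}Z}+\frac{\iota^3H}Z+km_0\tau+m_0\tau^2H\right).$$

Substituting $m_0\le Ck\kappa\iota$ and the value of $\tau$ proves Theorem 4. ∎

## Appendix E. Sample Complexity Lower Bounds

### E.1 Proof of Proposition 3(a)

Take two absorbing states $+$ and $-$, and a cluster of $S-2$ further states with $A$ actions each. The reward is $1$ at $+$ and $0$ elsewhere. From the cluster, every action leads to a uniform cluster state with probability $1-1/H$, and to absorption otherwise. Given absorption, the state $+$ has probability $1/2+\Delta\mathbf 1\{a=a^*(s)\}$. Here $\Delta=12\varepsilon$, and the actions $a^*(s)$ are independent and uniform.

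Let $\nu$ put mass $1/3$ on each absorbing state and spread the rest uniformly over the cluster. All transition densities are at most $3$, so the MDP is uniformly $(1,3)$-locally mixing.

Let $\bar Z$ be the average of $Z_{s,a}$ over the cluster. One sample at $(s,a^*(s))$ has relative entropy at most $4\Delta^2/H$ with respect to the unbiased transition. By Pinsker's and Jensen's inequalities, any guess of $a^*(s)$ at a uniform cluster state is correct with probability at most $1/A+\sqrt{2\bar Z\Delta^2/H}$. This is at most $3/4$ if $\bar Z\le H/(32\Delta^2)$.

Start from a uniform cluster state. Until absorption, the visited states are uniform and reveal nothing about $a^*$. Absorption in $+$ at step $t$ earns the weight $\lambda_t$ of Appendix D.2. The expected loss is thus at least $\Delta/4$ times

$$\sum_{t\ge0}\frac1H\Big(1-\frac1H\Big)^t\lambda_t=1-\frac{(1-1/H)^m}{1+\frac{\gamma}{(1-\gamma)H}}\ge1-\frac1{1+(H-1)/H}\ge\frac13 ,$$

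where we used $(1-1/H)^m\le(1+m/H)^{-1}$ and $H\ge2$. So the expected loss is at least $\varepsilon$ unless $\bar Z\ge cH/\varepsilon^2$. ∎

### E.2 Proof of Proposition 3(b)

Take the MDP of Theorem 3(b) and double its size by adding probe states, each with $A$ actions. By default, a probe action leads to $(x^i,z)$, with $i\in[D]$ and $z\in\{0,1\}$ uniform.

If fewer than $S^{2-\zeta}A$ transitions are drawn, then by (10) some probe pair $(s^*,a^*)$ receives at most $D/10$ of them. Change this pair so that it leads to $(x^i,y_i)$ with $i$ uniform, where $y$ is a hidden uniform element of $\{0,1\}^D$. For every $y$, the MDP is uniformly $(n+1,q)$-locally mixing with respect to the uniform measure on the original states.

Let $y'$ agree with $y$ on the indices observed at $(s^*,a^*)$ and differ from it on all others. Given the data, $y$ and $y'$ are equally likely. Consider the reward $f_F$, where $F\in\mathcal W$ satisfies $F(x^i)=y_i$ for all $i$. By Lemma 5 and $H\le q/4$, the optimal value after the first step is $1$ at $(x^i,y_i)$. It is $1-\Delta_i$ at $(x^i,1-y_i)$, for some $\Delta_i\in[1/2,1]$.

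Under $y$, action $a^*$ is better than the other actions by $\frac1{2D}\sum_i\Delta_i\ge1/4$. Under $y'$, it is worse by at least $\frac12\left(\frac9{10}\cdot\frac12-\frac1{10}\right)>\frac16$. Any policy for this reward therefore loses more than $1/12$ in one of the two models. The learner's output cannot be valid for both, so it fails with probability at least $1/2$. ∎
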